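# Key Length Versus Number of Blocks in Covert Communication via Channel State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keyless schemes for covert communication with causal or strictly causal channel state information (CSI) at the transmitter chain $B$ blocks and start from a seed key whose rate is of order $1/B$. We study how short this key can be when the $B$ block boundaries are fixed in advance. We consider semi-deterministic channels, in which the input and the state determine the receiver's output, with a positive covert capacity $C$ under unlimited key. If the optimal input distribution is unique and nondegenerate, we find the least key rate that achieves $C$ for every $B$. We then turn to channels in which the receiver and the warden see the same output and all state-averaged transition probabilities are positive. Here the state supplies no shared secret, yet it still replaces the key. At blocklength $n$ and any rate in $(0,C)$, the least key length is $n^{2^{-B}+o(1)}$. With no key and a randomized encoder, $\log_2\log_2 n+\Theta(\log(1/\epsilon))$ blocks are necessary and sufficient for error probability and divergence at most a small $\epsilon$. The last two lower bounds use the recent proof of Talagrand's convolution conjecture.

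## I. Introduction

In covert communication, a transmitter must reach a receiver reliably while a warden's observations stay close in distribution to those produced by an innocent input. Outside special cases, a memoryless channel carries only $O(\sqrt n)$ covert bits in $n$ uses [1]–[3]. Lee *et al.* [4] showed that CSI at the transmitter can make the covert rate positive if the terminals share enough secret key. ZivariFard, Bloch, and Nosratinia [5] proposed extracting that key from the state. Their schemes for causal and strictly causal CSI split the transmission into $B$ blocks and protect later blocks with keys drawn from earlier ones. The first blocks have nothing to draw on, so the schemes begin with a seed key whose rate is of order $1/B$. Related schemes for action-dependent states are also keyless only asymptotically [6]. The converses in [5] do not depend on $B$, and we know of no earlier lower bound on the key in terms of $B$.

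When the input and the state determine the receiver's output, past CSI acts as noiseless feedback. Ahlswede and Cai [7] used feedback as a source of secret key. Posterior matching [8], [9] uses it to make the outputs independent and identically distributed (i.i.d.). Guo *et al.* [10] and Chen and Gündüz [11] applied posterior matching to steganography and to distribution-preserving communication, with shared randomness and an update after every symbol.

This paper determines how far the seed of [5] can be reduced. The results concern semi-deterministic channels with $C>0$ and fixed block boundaries.

- Under a uniqueness and nondegeneracy condition, Theorem 1 gives the exact key rate needed to achieve $C$ with $B$ blocks. This rate either converges geometrically in $B$ or reaches zero at a finite $B$. No fixed $B$ suffices on all channels covered by [5].
- Suppose that the receiver and the warden share one output and that the averaged channel has no zero entry. The achievability conditions of [5] then cannot be met. Theorems 2 and 3 show that the necessary and sufficient key length is $n^{2^{-B}}$, up to a factor $O(\log n)$. Each extra block essentially takes the square root of the key length.
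- On the same channels, Theorem 4 shows that a randomized encoder achieves $C$ with no key at all. The number of blocks it needs is $\log\log n+\Theta(\log(1/\epsilon))$.

The last two results rest on a use of CSI other than key generation. Reliability requires the information density of the transmission to exceed the message length. Covertness requires it to stay below the message length plus the key length. Past states let the transmitter steer the information density into this window, but a block that aims to add $d$ bits misses by about $\sqrt d$.

Iterated square roots arise in a similar way in multistage sampling [12], where the increments are i.i.d. Our converse must cover every input distribution and every block length. For this we use Talagrand's convolution conjecture [13]. Following the Gaussian work of Eldan and Lee [14], it was proved up to a $\log\log$ factor by Chen [15] and in full by Lu, Guo, and Fang [16].

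## II. Preliminaries

Alphabets are finite and logarithms are to base 2. We write $h$ for binary entropy, $[x]^+=\max\{x,0\}$, and $\|P-Q\|$ for total variation. Data processing gives, for every event $\mathcal F$,
$$\mathbb D(P\|Q)\ge P(\mathcal F)\log\frac1{Q(\mathcal F)}-1.\tag{1}$$

We use the model of [5]. The state is i.i.d. with distribution $Q_S$ and is known only to the transmitter. The channel $W_{Y,Z|X,S}$ delivers $Y$ to the receiver and $Z$ to the warden. The innocent input $x_0$ induces a warden distribution $Q_0$ with full support.

A *strategy* is a map $u$ from states to inputs. With causal CSI all maps are allowed, and with strictly causal CSI only constant maps are allowed. Put
$$\bar W(y,z|u)=\sum_sQ_S(s)W_{Y,Z|X,S}(y,z|u(s),s),$$
and denote its marginals by $\bar W(y|u)$ and $\bar W(z|u)$. We identify strategies that have the same row in $\bar W$.

A *$B$-block code* has fixed boundaries $0=n_0\le n_1\le\dots\le n_B=n$ and block lengths $\ell_j=n_j-n_{j-1}$. The message $M$ and the shared key $K$ are independent and uniform, with $m$ and $k$ bits. We write $\Omega=(M,K)$. Before block $j$, the encoder chooses that block's strategies $\mathbf U_j$ from $\Omega$, private randomness, and the states of earlier blocks. It sends $X_i=U_i(S_i)$. The decoder maps $(K,Y^n)$ to $\hat M$. We call the code an *$(\epsilon,\delta)$-code* if
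$$P_e=\mathbb P(\hat M\ne M)\le\epsilon,\qquad \mathbb D(P_{Z^n}\|Q_0^{\otimes n})\le\delta .$$

The schemes of [5, Theorems 7 and 10] are $B$-block codes with equal block lengths. Taking $B=n$ gives all causal or strictly causal codes. Bold letters denote blocks, so $\mathbf Y_{<j}$ is the output before block $j$. Because the states of block $j$ are fresh,
$$(\mathbf Y_j,\mathbf Z_j)\sim\bar W^{\otimes\ell_j}(\cdot|\mathbf U_j)\quad\text{given }(\Omega,\mathbf U_{\le j},\mathbf Y_{<j},\mathbf Z_{<j}).\tag{2}$$

Define
$$C=\max\{\mathbb I(U;Y):P_Z=Q_0\},\tag{3}$$
where the maximum is over distributions of the strategy $U$. This is the covert capacity with unlimited key (see [4]). We assume $C>0$ throughout. A channel is *semi-deterministic* if $Y$ is a function of $(X,S)$.

Let $T_\rho$ be the noise operator on $\{-1,1\}^N$ that flips each coordinate independently with probability $(1-\rho)/2$.

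**Lemma 1** (Talagrand's convolution inequality [16, Theorem 1.1]). *For every $\rho\in(0,1)$ there is a constant $c_\rho$ with the following property. For all $N$, all $f\ge0$ with mean one under the uniform measure $\lambda$ on $\{-1,1\}^N$, and all $v>1$,*
$$\lambda\{T_\rho f\ge v\}\le\frac{c_\rho}{v\sqrt{\log v}}.$$

## III. Key Rate for Semi-Deterministic Channels

Let $\kappa_B$ be the infimum of $\limsup k/n$ over sequences of $B$-block codes with $m/n\to C$ whose error probability and divergence vanish. Call a channel *regular* if the following conditions hold.

- The maximizer $P^*$ in (3) is unique.
- The rows $\bar W(y|u)$ of the strategies in its support are distinct.
- $\mathbb I(U;Z)>0$ under $P^*$.

**Theorem 1.** *For a regular semi-deterministic channel and every $B\ge1$,*
$$\kappa_B=\left[\frac{\mathbb I(U;Z)}{1+r+\dots+r^{B-1}}-C\right]^+,\qquad r=\frac{\mathbb H(Y|U,Z)}{\mathbb I(U;Z)},\tag{4}$$
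*where $U\sim P^*$. If the expression inside the brackets is negative, then $C$ is achieved with $k=0$ and a deterministic encoder.*

**Remark 1** (Interpretation). Each channel use consumes $\mathbb I(U;Z)$ bits of the warden's uncertainty. It returns $\mathbb H(Y|U,Z)$ bits, which become available only in later blocks. The $m+k$ bits of message and key pay for the first block, and each subsequent block can be $r$ times as long as its predecessor. For $B=1$, (4) is the key rate $[\mathbb I(U;Z)-\mathbb I(U;Y)]^+$ used in [4].

Achievability uses a tree code that carries the whole message in every block, an idea familiar from noisy network coding [17]. The converse shows that a capacity-achieving encoder has essentially no randomness beyond $\Omega$ and the past outputs. The proof is in Appendix A.

## IV. Key Length When the Receiver and the Warden Share the Output

Call a channel a *positive common-output channel* if $Y=Z$ and $\bar W(y|u)>0$ for all $u$ and $y$. When $Y=Z$, formula (4) gives zero, so we measure the key in bits rather than by its rate.

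### A. Codes With a Key

**Theorem 2.** *Fix a positive common-output channel, $\epsilon<1$, and $\delta<\infty$. There is a constant $c$ such that, for all $n$ and $B$, every $B$-block $(\epsilon,\delta)$-code satisfies*
$$m\le\big(c\,(k+1)\big)^{2^B}.$$

**Theorem 3.** *Fix a semi-deterministic positive common-output channel. There is a constant $c$ with the following property. Let $m\ge4$, $1\le B\le\log\log m$, and $0<\epsilon\le1/2$, and put $\beta=m^{2^{-B}}$. Then there is a deterministic $B$-block $(\epsilon,\epsilon)$-code for $m$ message bits with*
$$k\le c\,\beta\log\frac\beta\epsilon,\qquad n\le\frac mC+c\sqrt m\,\log m\,\log\frac1\epsilon .$$

The proofs are in Appendices C and D. A code can be lengthened by appending innocent symbols, so the two theorems give the following.

**Corollary 1.** *Fix a semi-deterministic positive common-output channel, $B\ge1$, $R\in(0,C)$, and $\epsilon\in(0,1/2]$. The least key length of a $B$-block $(\epsilon,\epsilon)$-code with $m\ge nR$ is $\Omega(n^{2^{-B}})$ and $O(n^{2^{-B}}\log n)$.*

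### B. Codes Without a Key

Let $B^*(n,R,\epsilon)$ be the least $B$ for which a $B$-block $(\epsilon,\epsilon)$-code of length $n$ exists with $m\ge nR$ and $k=0$. The encoder may use private randomness.

**Theorem 4.** *For every semi-deterministic positive common-output channel there are constants $c_1,c_2,\epsilon_0>0$ such that, for all $R\in(0,C)$, all $\epsilon\in(0,\epsilon_0]$, and all sufficiently large $n$,*
$$\log\log n+c_1\log\frac1\epsilon\;\le\;B^*(n,R,\epsilon)\;\le\;\log\log n+c_2\log\frac1\epsilon .$$

The proof is in Appendix E. It also shows that, with no key and bounded $B$, not even one bit can be sent with vanishing error probability and divergence.

**Remark 2** (Comparison With [5]). The achievability results [5, Theorems 7, 8, 10, and 11] require the receiver to learn strictly more than the warden about the coding variables. This is impossible when $Y=Z$. Corollaries 2 and 3 of [5] nevertheless include $Y=Z$ in their statements. Theorem 4 proves that $C$ is achievable without a key on the channels considered here. Theorem 2 shows that no scheme with a fixed number of blocks could do so.

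**Remark 3** (Hidden Noise). Semi-determinism cannot simply be dropped. Suppose that $Y=Z$ and $W_{Y|X,S}(y|x,s)>0$ for all arguments. Given $\Omega$, the sequence $Y^n$ is then the output of a memoryless channel with positive entries and input $(X^n,S^n)$. The proof of Theorem 2 applies to the entire transmission as one block. It gives $m=O((k+1)^2)$ for every kind of transmitter CSI.

## V. Examples

### A. Reverse Degraded Channel

This is a strictly causal counterpart of the example in [5, Section VI-B]. The inputs are $\{0,1,x_0\}$. The state consists of independent bits $S_1\sim\mathrm{Bern}(\alpha)$ and $S_2\sim\mathrm{Bern}(\zeta)$, where $0<\zeta<\alpha\le1/2$. The warden sees $Z=X$ if $X\ne x_0$ and $Z=S_1$ otherwise. The receiver sees $Y=Z\oplus S_2$. Put $q=\alpha(1-\zeta)+(1-\alpha)\zeta$.

**Proposition 1.** *With strictly causal CSI, $C=h(q)-h(\zeta)$ and*
$$\kappa_B=\left[\frac{h(\alpha)-h(\zeta)}{1-r^B}-C\right]^+,\qquad r=\frac{h(\zeta)}{h(\alpha)} .$$

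*Proof.* If $P_Z=Q_0$, then $X\sim\mathrm{Bern}(\alpha)$ given $X\neq x_0$. Hence $\mathbb I(X;Y)=\mathbb P(X\ne x_0)(h(q)-h(\zeta))$. The unique maximizer never uses $x_0$, and the channel is regular. Apply Theorem 1 with $\mathbb I(U;Z)=h(\alpha)$ and $\mathbb H(Y|U,Z)=h(\zeta)$. ∎

For $\alpha=1/2$, the key rate is $C\,h(\zeta)^B/(1-h(\zeta)^B)$, which is positive for every $B$. For $\alpha<1/2$, the conditions of [5, Theorem 10] hold with $V=S_2$, and that theorem gives the rate $C$. However, $\kappa_B=0$ only when
$$r^B\le\frac{h(q)-h(\alpha)}{C}.$$
The right side tends to zero as $\alpha\uparrow1/2$. So for every $B$ there is a channel covered by [5, Theorem 10] on which $B$ blocks cannot reach that theorem's rate without a key of linear length.

### B. Additive and Multiplicative State

Let $X$ be binary with $x_0=0$. Let $S_1$ be a fair bit, and let $S_2$ be an independent bit with $\mathbb P(S_2=0)=\zeta\in(0,1)$. The channel is $Y=Z=S_1\oplus(X\cdot S_2)$.

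**Proposition 2.** *With causal CSI, this is a semi-deterministic positive common-output channel with $C=1-h(\zeta/2)$. In particular, Corollary 1 and Theorem 4 apply.*

*Proof.* The distribution $Q_0$ is uniform. Every strategy has $\bar W(y|u)\ge\zeta/2$, so $C\le1-h(\zeta/2)$. A uniform choice between the strategies $x=s_1$ and $x=s_1\oplus1$ attains this bound. ∎

## VI. Conclusion

For the channels studied here, the length of the block-Markov chain determines how much seed key is needed. On regular semi-deterministic channels, the key rate is given exactly by (4). On semi-deterministic positive common-output channels, the key length has exponent $2^{-B}$, and removing the key takes about $\log\log n$ blocks. We leave open the logarithmic factor in Corollary 1, common-output channels whose averaged law has zeros, and block boundaries chosen adaptively.

## Appendix A: Proof of Theorem 1

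Put $\sigma_0=0$ and $\sigma_j=1+r\sigma_{j-1}$. Single-letter quantities are evaluated under $P^*\bar W$.

### A. Achievability Proof

Fix $R<C$ and $R_K\ge0$ such that $R+R_K>\mathbb I(U;Z)/\sigma_B$. Let $m=\lceil nR\rceil$, $k=\lceil nR_K\rceil$, and $n_j=\lfloor n\sigma_j/\sigma_B\rfloor$.

*Codebook Generation:* For each $j$, each value $\omega$ of $\Omega$, and each history $\mathbf y_{<j}$, draw an independent codeword $\mathbf u_j(\omega,\mathbf y_{<j})$ with i.i.d. $P^*$ entries.

*Encoding:* The encoder computes $\mathbf Y_{<j}$ from the past inputs and states and uses $\mathbf u_j(\Omega,\mathbf Y_{<j})$. Averaged over the codebook, the triples $(U_i,Y_i,Z_i)$ are i.i.d.

*Covert Analysis:* For a given codebook,
$$P_{Z^n}(z^n)=2^{-m-k}\sum_{\omega',\,y'^n}\ \prod_{j=1}^B\bar W^{\otimes\ell_j}\big(\mathbf y'_j,\mathbf z_j\,\big|\,\mathbf u_j(\omega',\mathbf y'_{<j})\big).$$
We average over the untransmitted codewords, given $(\Omega,U^n,Y^n,Z^n)$. The terms with $\omega'\ne\Omega$ contribute at most $Q_0^{\otimes n}(Z^n)$.

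Group the remaining terms by the first block $j$ in which $y'^n$ differs from $Y^n$, taking $j=B$ if they agree before block $B$. Group $j$ uses the transmitted codewords in blocks $1,\dots,j$ and independent codewords afterwards. It therefore contributes at most $2^{\Gamma_j-m-k}Q_0^{\otimes n}(Z^n)$, where
$$\Gamma_j=\sum_{i\le n_{j-1}}\log\frac{\bar W(Y_i,Z_i|U_i)}{Q_0(Z_i)}+\sum_{n_{j-1}<i\le n_j}\log\frac{\bar W(Z_i|U_i)}{Q_0(Z_i)} .$$
Jensen's inequality, applied as in [18], gives
$$\mathbb E\,\mathbb D(P_{Z^n}\|Q_0^{\otimes n})\le\mathbb E\log\Big(1+\sum_j2^{\Gamma_j-m-k}\Big).$$
Each $\Gamma_j$ is a sum of at most $n$ independent bounded terms. Its mean is
$$\mathbb I(U;Z)(n_j-rn_{j-1})=n\,\mathbb I(U;Z)/\sigma_B+O(1),$$
which is below $m+k$ by a positive multiple of $n$. By Hoeffding's inequality, the expected divergence vanishes.

*Decoding and Error Probability Analysis:* For each candidate message, the receiver reads the codewords along the observed path $Y^n$ and tests joint typicality with $Y^n$. For a wrong message, these codewords are i.i.d. $P^*$ and independent of $Y^n$. Since $R<C$, the packing lemma [19] shows that the expected error probability vanishes.

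Some codebook therefore makes both quantities small. Letting $R\uparrow C$ proves achievability, with $R_K=0$ when the bracketed expression in (4) is negative.

### B. Converse Proof

Consider $B$-block codes with $m/n\to C$, $P_e\to0$, and divergence $o(n)$. By (2), $(\Omega,Y^{i-1})-U_i-Y_i$ is a Markov chain. Fano's inequality gives
$$m\le\sum_i\mathbb I(\Omega,Y^{i-1};Y_i)+o(n)=\sum_i\big[\mathbb I(U_i;Y_i)-\mathbb I(U_i;Y_i|\Omega,Y^{i-1})\big]+o(n).\tag{5}$$

Choose the index $i$ uniformly, and regard $P_{U_i}$ as a random point of the compact probability simplex. We have $\sum_i\mathbb D(P_{Z_i}\|Q_0)\le\mathbb D(P_{Z^n}\|Q_0^{\otimes n})=o(n)$. Every limit in distribution of this random point is therefore supported on inputs with $P_Z=Q_0$. On those inputs $\mathbb I(U;Y)\le C$, while (5) makes the mean of $\mathbb I(U;Y)$ at least $C$. Uniqueness of $P^*$ yields $P_{U_i}\to P^*$ in probability. Then (5) gives
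$$\sum_i\mathbb I(U_i;Y_i|\Omega,Y^{i-1})=o(n).\tag{6}$$

Next regard the conditional distribution of $U_i$ given $(\Omega,Y^{i-1})$ as a random point. Its mean tends to $P^*$. Every limit is thus supported on distributions carried by $\operatorname{supp}P^*$, and by (6) these have $\mathbb I(U;Y)=0$. Since the rows on that support are distinct, they are point masses. Hence $\sum_i\mathbb H(U_i|\Omega,Y^{i-1})=o(n)$. Together with (2) and (6), this gives
$$\begin{aligned}\mathbb H(\mathbf U_j|\Omega,\mathbf Y_{<j})&=\mathbb I(\mathbf U_j;\mathbf Y_j|\Omega,\mathbf Y_{<j})+\mathbb H(\mathbf U_j|\Omega,\mathbf Y_{\le j})\\&\le\sum_{n_{j-1}<i\le n_j}\big[\mathbb I(U_i;Y_i|\Omega,Y^{i-1})+\mathbb H(U_i|\Omega,Y^{i-1})\big]=o(n).\end{aligned}$$

The chain rule and the convergence $P_{U_i}\to P^*$ now give
$$\mathbb H(\mathbf Z_{\le j})\le\mathbb H(\Omega,\mathbf U_{\le j},\mathbf Y_{<j},\mathbf Z_{\le j})\le m+k+n_{j-1}\mathbb H(Y,Z|U)+\ell_j\mathbb H(Z|U)+o(n).$$
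On the other hand,
$$\mathbb H(\mathbf Z_{\le j})=\sum_{i\le n_j}\mathbb E\log\frac1{Q_0(Z_i)}-\mathbb D(P_{\mathbf Z_{\le j}}\|Q_0^{\otimes n_j})=n_j\mathbb H(Z)+o(n).$$
Combining the two relations gives
$$n_j\le\frac{m+k}{\mathbb I(U;Z)}+rn_{j-1}+o(n).$$
Iterating from $n_0=0$ yields $n\le\sigma_B(m+k)/\mathbb I(U;Z)+o(n)$, which proves (4). ∎

## Appendix B: Anti-Concentration for One Block

Talagrand's inequality has been extended to finite-state product semigroups [20]. For completeness, we derive the general-alphabet form that we need directly from Lemma 1.

**Lemma 2.** *Let $\Psi(y|u)$ be a channel with positive entries, and let $Q$ be a positive distribution on its outputs. There is a constant $A\ge2$ with the following property. Let $P$ be the output distribution of $\Psi^{\otimes\ell}$ for any $\ell$ and any input distribution. Let $\mathbf Y\sim P$ and $\Delta=\log\big(P(\mathbf Y)/Q^{\otimes\ell}(\mathbf Y)\big)$. Then, for all real $d\ne0$ and $w\ge1$,*
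$$\mathbb P(|\Delta-d|\le w)\le\frac{Aw}{\sqrt{|d|}},\tag{7}$$
$$\mathbb E\min\{1,|\Delta-d|\}\ge\theta\min\{1,|d|\},\qquad\theta=\frac1{8A^2+2}.\tag{8}$$

*Proof.* We first show that, for a constant $A_0$ depending only on $\Psi$ and $Q$,
$$\mathbb P(t\le\Delta<t+1)\le A_0/\sqrt t\qquad(t\ge1).\tag{9}$$

*Step 1: Dyadic $Q$.* Suppose that $Q$ is the image of the uniform measure under a map $\psi$ on $\{-1,1\}^N$. The functions $f_u=\Psi(\psi(\cdot)|u)/Q(\psi(\cdot))$ are strictly positive and have mean one. The operator $T_\rho^{-1}$ preserves means and tends to the identity as $\rho\uparrow1$. So for some $\rho<1$ all the functions $T_\rho^{-1}f_u$ are nonnegative.

Lifted to $\{-1,1\}^{N\ell}$, the density $P/Q^{\otimes\ell}$ is a mixture of tensor products of the $f_u$. It therefore equals $T_\rho f$ for some $f\ge0$ of mean one. Lemma 1 gives
$$\mathbb P(t\le\Delta<t+1)\le2^{t+1}\lambda\{T_\rho f\ge2^t\}\le2c_\rho/\sqrt t .$$

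*Step 2: General $Q$.* Choose a positive dyadic distribution $\tilde Q$ and a constant $a$ such that $e(y)=a\tilde Q(y)/Q(y)$ lies in $[15/16,1]$ for all $y$. Independently for each $i$, set $E_i=\star$ with probability $e(Y_i)$, and set $E_i=Y_i$ otherwise. Let $P_E$ and $Q_E$ be the distributions of $\mathbf E$ when $\mathbf Y$ follows $P$ and $Q^{\otimes\ell}$, respectively.

Under $Q^{\otimes\ell}$, the starred symbols are i.i.d. $\tilde Q$ given $\mathbf E$. Under $P$, given $\mathbf E$, they are outputs of the positive channel proportional to $\Psi(y|u)e(y)$, for some input distribution. Write $\Delta=\Delta_E+\Delta'$, where $\Delta_E=\log(P_E(\mathbf E)/Q_E(\mathbf E))$. Step 1 applies to $\Delta'$ given $\mathbf E$.

Let $\mathcal G=\{t\le\Delta<t+1\}$, $\mathcal F=\{\Delta_E>t/2\}$, and $p=\mathbb P(\mathcal G)$. We may assume $t\ge8$ and $p\ge1/t$. Step 1 gives, for a constant $A_1$,
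$$\mathbb P(\mathcal G\cap\mathcal F^c)\le A_1/\sqrt{t/2}.\tag{10}$$

Let $\nu$ and $\nu_E$ be the distributions of $\mathbf Y$ and $\mathbf E$ given $\mathcal G$. Then $\mathbb D(\nu\|Q^{\otimes\ell})\le t+1+\log(1/p)\le2t$. The map from $Y_i$ to $E_i$ is a degraded version of an erasure channel that passes its input with probability $1/16$. For any set $J$ of passed coordinates, the chain rule and convexity give
$$\mathbb D(\nu_J\|Q^{\otimes J})\le\sum_{i\in J}\mathbb D(\nu_{Y_i|Y^{i-1}}\|Q\,|\,\nu).$$
Averaging over $J$ shows that $\mathbb D(\nu_E\|Q_E)\le2t/16$. Since $Q_E(\mathcal F)\le2^{-t/2}$, inequality (1) gives $\nu_E(\mathcal F)\le1/4+2/t\le1/2$. The left side of (10) is thus at least $p/2$, which proves (9).

*Step 3: Proof of (7).* The bound is trivial if $|d|\le4w^2$. Otherwise $|d|>4$ and $w\le|d|/4$. If $d>0$, cover $[d-w,d+w]$ by at most $3w$ unit intervals with left endpoints at least $3d/4$, and apply (9). If $d<0$, use $\mathbb P(\Delta\le-3|d|/4)\le2^{-3|d|/4}\le|d|^{-1/2}$.

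*Step 4: Proof of (8).* Take $N=\lceil4A^2/|d|\rceil$ independent copies $\Delta^{(i)}$ of $\Delta$. Their sum is a variable of the same kind, for block length $N\ell$. By (7), it lies within $1$ of $Nd$ with probability at most $1/2$. Hence
$$\tfrac12\le\mathbb E\min\Big\{1,\Big|\sum_i(\Delta^{(i)}-d)\Big|\Big\}\le N\,\mathbb E\min\{1,|\Delta-d|\}.$$
Finally, $N\le(4A^2+1)/\min\{1,|d|\}$. ∎

## Appendix C: Proof of Theorem 2

For a given code, define
$$\Delta_j=\log\frac{P(\mathbf Y_j|\Omega,\mathbf Y_{<j})}{Q_0^{\otimes\ell_j}(\mathbf Y_j)},\qquad D_0=m,\qquad D_j=D_{j-1}-\Delta_j .$$
Given $(\Omega,\mathbf Y_{<j})$, the value $D_{j-1}$ is fixed. By (2), Lemma 2 then applies to $\Delta_j$ with $\Psi=\bar W(y|u)$ and $Q=Q_0$.

**Lemma 3.** *Let $0\le j\le B$, $w\ge1$, and $0<\eta\le1$. If $m>(16A^2w/\eta^2)^{2^j}$, then $\mathbb P(|D_j|\le w)\le\eta$.*

*Proof.* Put $v_0=w$ and $v_i=(2^iAv_{i-1}/\eta)^2$. Then
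$$2^{-j}\log v_j=\log w+\sum_{i=1}^j2^{1-i}\Big(i+\log\frac A\eta\Big)\le\log\frac{16A^2w}{\eta^2},$$
so $|D_0|>v_j$. If $|D_j|\le v_0$, then some $i\in\{1,\dots,j\}$ has $|D_{j-i}|>v_i$ and $|D_{j-i+1}|\le v_{i-1}$. By (7), this event has probability at most $Av_{i-1}/\sqrt{v_i}=\eta2^{-i}$. Summing over $i$ completes the proof. ∎

Put $s=4(\delta+1)/(1-\epsilon)$ and
$$L=m-D_B=\log\frac{P(Y^n|\Omega)}{Q_0^{\otimes n}(Y^n)}.$$

*Reliability:* For each key and output, only one message is decoded correctly. Therefore
$$\mathbb P(\hat M=M,\ L<m-s)\le2^{-m-k}\cdot2^k\sum_{y^n}2^{m-s}Q_0^{\otimes n}(y^n)=2^{-s}\le\frac{1-\epsilon}4 .$$

*Covertness:* We have $P(Y^n)\ge2^{-m-k}P(Y^n|\Omega)$. So $L>m+k+s$ implies that $Y^n$ lies in $\mathcal F=\{P_{Y^n}>2^sQ_0^{\otimes n}\}$, a set of $Q_0^{\otimes n}$-measure at most $2^{-s}$. Since $Y=Z$, inequality (1) gives
$$\mathbb P(L>m+k+s)\le\frac{\delta+1}s=\frac{1-\epsilon}4.$$

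Together, these bounds give $\mathbb P(|D_B|\le k+s)\ge(1-\epsilon)/2$. Lemma 3 with $\eta=(1-\epsilon)/4$ then forces
$$m\le\left(\frac{256A^2(k+s)}{(1-\epsilon)^2}\right)^{2^B}.\qquad∎$$

## Appendix D: Proof of Theorem 3

Fix a maximizer $P^*$ in (3). Put $\imath(u,y)=\log(\bar W(y|u)/Q_0(y))$, and choose $\Lambda\ge1$ with $|\imath|\le\Lambda$. Let $G$ be a sufficiently large constant depending only on the channel. Set
$$\eta=\epsilon/5,\qquad b=G\log(\beta/\eta),\qquad a_j=b\,2^{B-j}\beta^{2^{B-j}}\quad(0\le j\le B).$$
Here $\beta\ge2$, $a_0=b2^Bm$, and $a_B=b\beta$. Fix a target $t\in[0,a_0]$. Let $\ell_1=\lceil t/C\rceil$ and $\ell_j=\lceil a_{j-1}/C\rceil$ for $j\ge2$, so that $\ell_j\le2a_{j-1}/C$ for all $j$.

*Codebook Generation:* Draw independent codewords $u^n(\omega)$ with i.i.d. $P^*$ entries.

*Encoding:* Start with $d_0=t$. In block $j$, use the first
$$\tau_j=\min\Big\{\ell_j,\ \Big[\Big\lfloor\frac{d_{j-1}-a_j/3}{C}\Big\rfloor\Big]^+\Big\}$$
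entries of that block of $u^n(\Omega)$, and send $x_0$ in the remaining positions. After the block, compute its outputs from the states. Let $\Sigma_j$ be the sum of $\imath(U_i,Y_i)$ over the $\tau_j$ active positions, and put $d_j=d_{j-1}-\Sigma_j$.

This rule can be run on any pair $(u^n,y^n)$, and it defines $L(u^n,y^n)=t-d_B$. Innocent symbols produce outputs distributed as $Q_0$, so
$$P(y^n|\omega)=Q_0^{\otimes n}(y^n)\,2^{L(u^n(\omega),y^n)}.$$
Each $\tau_j$ depends only on earlier blocks, and $\sum_uP^*(u)2^{\imath(u,y)}=1$. Averaging over a random codeword, one block at a time, gives
$$\mathbb E\,2^{L(u^n(\omega),y^n)}=1\quad\text{for every fixed }y^n.\tag{11}$$

*Steering Analysis:* Write $L=L(u^n(\Omega),Y^n)$. We claim that, averaged over the codebook,
$$\mathbb P(t-a_B\le L\le t)\ge1-\eta,\qquad\mathbb E[L-t]^+\le\eta.\tag{12}$$

Let $\mathcal E_j=\{|\Sigma_j-\tau_jC|>a_j/3\}$. Given the past, $\Sigma_j$ is a sum of at most $2a_{j-1}/C$ i.i.d. terms in $[-\Lambda,\Lambda]$, each with mean $C$. Since $a_j^2/a_{j-1}=b2^{B-j-1}$, Hoeffding's inequality gives
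$$\mathbb P(\mathcal E_j)\le2\exp\Big(-\frac{Cb\,2^{B-j}}{72\Lambda^2}\Big)\le\frac\eta{a_{j-1}^2}.$$
The second inequality holds for large $G$ because
$$\log(2a_{j-1}^2/\eta)\le2^{B-j}(2\log G+9)\log(\beta/\eta).$$
Also $\sum_j1/a_{j-1}\le1/b$. Hence, with probability at least $1-\eta$, no $\mathcal E_j$ occurs.

On that event we show by induction that $0\le d_j\le a_j$. If $d_{j-1}<a_j/3$, the block is idle and $d_j=d_{j-1}$. Otherwise the cap $\ell_j$ does not restrict $\tau_j$, and $d_{j-1}-\tau_jC\in[a_j/3,\,a_j/3+C)$. Then $0\le d_j\le2a_j/3+C\le a_j$. This proves the first part of (12).

For the second part, suppose that $d_B<0$, and let $j$ be the first index with $d_j<0$. All later blocks are idle, $\mathcal E_j$ has occurred, and $-d_B\le\Lambda\ell_j$. Therefore
$$\mathbb E[L-t]^+\le\sum_j\frac{\Lambda\ell_j\eta}{a_{j-1}^2}\le\frac{2\Lambda\eta}{Cb}\le\eta .$$

*Covert Analysis:* Take $t=m+k-\log(1/\eta)$. The untransmitted codewords are independent of $Y^n$. Jensen's inequality, (11), and (12) give
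$$\mathbb E\,\mathbb D(P_{Y^n}\|Q_0^{\otimes n})\le\mathbb E\log(1+2^{L-m-k})\le\mathbb E[L-t]^++\log(1+\eta)\le3\eta.\tag{13}$$

*Decoding and Error Probability Analysis:* Choose $k=\lceil a_B+2\log(1/\eta)\rceil$. Then $k\le2b\beta\le bm$, so $t\le a_0$ as required. The receiver looks for the unique $m'$ with
$$L(u^n(m',K),Y^n)\ge m+\log(1/\eta).$$
By (12), the true message passes with probability at least $1-\eta$. By (11) and Markov's inequality, each wrong message passes with probability at most $\eta2^{-m}$. The expected error probability is at most $2\eta$. With (13), some codebook has error probability plus divergence at most $5\eta=\epsilon$.

Finally, $a_{j+1}\le a_j/2$ and $t\le m+2a_B$, so $n\le B+(m+4a_1)/C$. Since $2^B\le\log m$, we have
$$a_1=b2^{B-1}\sqrt m\le G\sqrt m\,\log m\,\log(1/\eta),$$
which gives the stated length. ∎

## Appendix E: Proof of Theorem 4

### A. Achievability Proof

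Let $m=\lceil nR\rceil$ and $\eta=\epsilon/5$. The code has two stages.

*First Stage:* Use the construction of Appendix D with $k=0$, with $\lfloor\log\log m\rfloor$ blocks, and with $t=m-\log(1/\eta)$. Then $\beta<4$ and $a_B=O(\log(1/\eta))$. Bounds (12) and (13) still hold. Both terminals can form the list $\mathcal L$ of messages whose score $L$ on the first-stage output is at least $t-a_B$. By (11) and (12),
$$\mathbb P(M\notin\mathcal L)\le\eta,\qquad\mathbb E|\mathcal L|\le1+2^{a_B}/\eta\le\eta^{-c_3},\tag{14}$$
where $c_3$ depends only on the channel.

*Second Stage:* We append blocks of one symbol each, using posterior matching with a cyclic shift as in [9].

Since $C>0$, there is an output $y_*$ for which $\bar W(y_*|u)$ is not constant on $\operatorname{supp}P^*$. Choose a step function $\xi$ on $[0,1)$ that maps the uniform distribution to $P^*$ and makes
$$\phi(x)=\bar W(y_*|\xi(x))-Q_0(y_*)$$
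nonincreasing. The function $\phi$ is nonconstant and has mean zero. Moreover,
$$\int_0^1\phi(x)\sin(2\pi x)\,dx=\int_0^{1/2}\big(\phi(x)-\phi(x+\tfrac12)\big)\sin(2\pi x)\,dx>0.$$
Its first Fourier coefficient $\hat\phi$ is therefore nonzero. Put $\gamma=2|\hat\phi|/\pi$, and regard $\xi$ and $\phi$ as functions on the circle $\mathbb R/\mathbb Z$.

If $M\notin\mathcal L$, the encoder sends $x_0$ throughout this stage. Otherwise, at each step, let $p$ be the posterior of $M$ given the outputs so far and the event $M\in\mathcal L$. Partition the circle into arcs $J_\omega$ of lengths $p(\omega)$. The encoder draws a private uniform point $x$ from $J_M+v$ and uses the strategy $\xi(x)$. The shift $v$ is a fixed function of $p$, chosen below.

*Covert Analysis:* Given the past outputs and $M\in\mathcal L$, the point $x$ is uniform on the circle. The next output thus has distribution $Q_0$. The same is true given $M\notin\mathcal L$. The second stage adds no divergence.

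*Decoding and Error Probability Analysis:* Condition on $M\in\mathcal L$, and define
$$\Phi(p)=\sum_{\omega\in\mathcal L}\sqrt{p(\omega)(1-p(\omega))}.$$
Maximum-posterior decoding errs with probability $1-\max p\le1-\sum_\omega p(\omega)^2\le\Phi(p)$. Initially $\Phi\le|\mathcal L|$.

Fix $\omega$ with $q=p(\omega)\in(0,1)$. Let $P_1$ and $P_0$ be the distributions of the next output given $M=\omega$ and given $M\ne\omega$. Then
$$P_1(y_*)-P_0(y_*)=\frac{g(v)}{q(1-q)},\qquad g(v)=\int_{J_\omega+v}\phi .$$
The first Fourier coefficient of $g$ has modulus $|\hat\phi|\sin(\pi q)/\pi\ge\gamma q(1-q)$. For a uniform shift $v$, it follows that $\mathbb E_v\|P_1-P_0\|\ge\gamma$.

By Bayes' rule, the expected next value of the $\omega$ term of $\Phi$ is
$$\sqrt{q(1-q)}\sum_y\sqrt{P_1(y)P_0(y)}\le\sqrt{q(1-q)}\sqrt{1-\|P_1-P_0\|^2}.$$
Average over $v$, use concavity, and sum over $\omega$. Some shift then reduces the expectation of $\Phi$ by the factor $\sqrt{1-\gamma^2}<1$, and the encoder uses such a shift.

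By (14), $O(\log(1/\eta))$ steps bring the expected error probability down to $2\eta$. With (13), some codebook gives an $(\epsilon,\epsilon)$-code. Its length is $m/C+o(m)$, which is at most $n$ for large $n$. It has $\log\log m+O(\log(1/\epsilon))$ blocks, as required.

### B. Converse Proof

Take an $(\epsilon,\epsilon)$-code with $k=0$, and use the notation of Appendix C. The joint distribution of the message and the output is $P(\omega,y^n)=2^{-D_B}Q_0^{\otimes n}(y^n)$. Compare it with
$$\tilde P(\omega,y^n)=Q_0^{\otimes n}(y^n)\,\mathbf 1\{\omega=\hat M(y^n)\}.$$
The triangle inequality and Pinsker's inequality give $\|P-\tilde P\|\le\epsilon+\sqrt\epsilon$. At every point, $|P-\tilde P|$ equals either $P$ or $P\,|1-2^{D_B}|$. Both are at least $\frac12P\min\{1,|D_B|\}$. Hence
$$\mathbb E\min\{1,|D_B|\}\le4(\epsilon+\sqrt\epsilon)\le8\sqrt\epsilon .$$
Applying (8) to blocks $j+1,\dots,B$ gives, for $0\le j\le B$,
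$$8\sqrt\epsilon\ \ge\ \theta^{B-j}\,\mathbb E\min\{1,|D_j|\}.\tag{15}$$
With $j=0$, this shows that $\epsilon\ge\theta^{2B}/64$ whenever $m\ge1$, which is the claim made after Theorem 4.

Now let $m\ge nR$ with $n$ large, and let $j^*$ be the largest integer with $m>(64A^2)^{2^{j^*}}$. Then $j^*\ge\log\log n-c_4$, where $c_4$ depends only on the channel. Put $j=\min\{B,j^*\}$. Lemma 3 with $w=1$ and $\eta=1/2$ gives $\mathbb E\min\{1,|D_j|\}\ge1/2$.

If $\epsilon<1/256$, inequality (15) rules out $j=B$. Therefore $j=j^*$, and (15) gives
$$B\ge\log\log n-c_4+\frac{\log(1/(256\epsilon))}{2\log(1/\theta)} .$$
For sufficiently small $\epsilon_0$, this is the lower bound with $c_1=1/(4\log(1/\theta))$. ∎
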